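# A Short Proof of the Optimality Bound for Stepwise Constrained Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models aligned under a safety constraint are trained on estimated reward and safety signals, so we need to know how estimation error affects the resulting policy. Wachi et al. (2024) state bounds on the optimality gap and the constraint violation of their stepwise algorithm, SACPO. This paper gives a short, self-contained proof of their optimality theorem, with the same constants and a slightly stronger conclusion. The proof needs only Jensen's inequality, the inequality $2st\le s^2+t^2$, and one covariance estimate. It replaces a chain of eight lemmas and avoids a correlation claim in the original argument that can fail. We also show that the companion safety bound is false as stated, and we prove a corrected version in three lines.

## 1 Introduction

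Large language models (LLMs) are commonly aligned by maximizing a learned reward under a KL penalty [1, 2]. Since one score rarely captures both usefulness and safety, Safe RLHF [3] adds a constraint on a second score.

Stepwise Alignment for Constrained Policy Optimization (SACPO), due to Wachi et al. [4], handles this constraint by aligning for the two scores in turn. Its central guarantee [4, Theorem 2] bounds the optimality gap of the learned policy by uncertainty terms averaged under the *optimal* policy. The difficulty is that the errors naturally appear under the *learned* policy, so the measure must be changed.

The proof in [4, Appendix F] passes through eight preliminary lemmas. The seventh applies Chebyshev's sum inequality, asserting that two uncertainty functions rank all outputs in the same order. When reward and safety are learned from different datasets, they need not do so (Remark 3).

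**Our contributions.** We prove the optimality theorem without any ordering assumption (Theorem 2). The key idea is that the change of measure costs only *half* of a covariance. This covariance may have the wrong sign, but half of it is always paid for by a term already present in the bound. The whole argument is Appendices D.1 and D.2. For the safety theorem [4, Theorem 3], we give a counterexample with three outputs (Proposition 1) and a corrected bound (Theorem 3). The standard facts on duality and estimation are also proved, so no lemma of [4] is assumed.

## 2 Preliminaries

### 2.1 KL-Regularized Alignment

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and outputs, and let $\beta>0$. The prompt distribution $\rho$ and the reference policy $\pi_{\rm ref}$ have full support. We write $\mathbb E_{\rho,\pi}$ for the mean over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$, and $\mathbb D_{\rm KL}$ for the KL divergence averaged over $x\sim\rho$. The Gibbs policy of a function $f:\mathcal X\times\mathcal Y\to\mathbb R$ is

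$$
\pi_f(y\mid x):=\frac{\pi_{\rm ref}(y\mid x)\,e^{f(x,y)/\beta}}{Z_f(x)},\qquad Z_f(x):=\sum_y\pi_{\rm ref}(y\mid x)\,e^{f(x,y)/\beta}.
$$

It maximizes $\mathbb E_{\rho,\pi}[f]-\beta\,\mathbb D_{\rm KL}[\pi\|\pi_{\rm ref}]$ (Appendix A). This classical fact underlies direct preference optimization [2].

### 2.2 Guarantees for Learning from Human Feedback

**Unconstrained alignment.** Zhu et al. [5] give confidence bounds for linear rewards learned from comparisons. Xiong et al. [6] carry them to the KL-regularized problem, and [4] builds on their analysis. Zhao et al. [7] use the sign of a covariance to pass from an intermediate Gibbs policy to the optimal one. That step is related to ours, but it relies on a pessimistic estimator, whose errors all have one sign.

**Constrained alignment.** Huang et al. [8] exploit the closed form of the dual function, as we do in Appendix B. Wei et al. [9] analyze a primal-dual algorithm. Latham and Moharrami [10] bound the gap and the violation of a learned Gibbs policy through uniform estimation errors. These guarantees have a different form from those of [4], and we know of no other proof of its optimality inequality.

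## 3 Problem Formulation

We adopt the setting of [4]. For a reward $r^\star$, a safety function $g^\star$, and a threshold $b\in\mathbb R$, let

$$
R(\pi):=\mathbb E_{\rho,\pi}[r^\star]-\beta\,\mathbb D_{\rm KL}[\pi\|\pi_{\rm ref}],\qquad G(\pi):=\mathbb E_{\rho,\pi}[g^\star].
$$

The problem, over all policies, is

$$
\max_\pi\ R(\pi)\quad\text{subject to}\quad G(\pi)\ge b. \tag{1}
$$

**Datasets.** Estimates $\widehat r$ and $\widehat g$ are fitted to datasets $\mathcal D_r$ and $\mathcal D_g$, which may be unrelated. Each record has a design vector $z$, built from a feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$. For paired data $z=\phi(x,y_1)-\phi(x,y_2)$, and for unpaired data $z=\phi(x,y)$.

## 4 Stepwise Form of the Optimal Policy

Define the Lagrangian $L(\pi,\lambda):=R(\pi)+\lambda(G(\pi)-b)$ and the dual function $D(\lambda):=\max_\pi L(\pi,\lambda)$.

**Assumption 1** (Slater condition). Some policy $\overline\pi$ has $\xi:=G(\overline\pi)-b>0$.

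The following is Theorem 1 of [4], together with the duality facts we need.

**Theorem 1** (Stepwise representation). *Under Assumption 1, $D$ has a minimizer $\lambda^\star$ on $[0,\infty)$. Put $h^\star:=r^\star+\lambda^\star g^\star$. Then $\pi^\star:=\pi_{h^\star}$ is the unique solution of (1), $\lambda^\star G(\pi^\star)=\lambda^\star b$, and*

$$
\pi^\star(y\mid x)=\frac{Z_{r^\star}(x)}{Z_{h^\star}(x)}\,\pi_{r^\star}(y\mid x)\,e^{\lambda^\star g^\star(x,y)/\beta}.
$$

The proof is in Appendix B. Given any multiplier $\widehat\lambda\ge0$, the same two steps applied to the estimates produce

$$
\widehat\pi:=\pi_{\widehat h},\qquad \widehat h:=\widehat r+\widehat\lambda\,\widehat g .
$$

## 5 Theoretical Results

**Assumption 2** (Linear model). We have $\|\phi(x,y)\|\le1$, and $r^\star,g^\star,\widehat r,\widehat g$ all belong to the class $\{\langle w,\phi\rangle:\|w\|\le B\}$.

This is Assumption 2 of [4]. We read its norm bound as applying to the true parameters too, as the confidence bounds in [4] require.

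Fix $\kappa>0$. For $f\in\{r,g\}$, put

$$
\Sigma_f:=\kappa I+\sum_{z\in\mathcal D_f}zz^\top,\qquad \mathcal U_f(x,y):=\|\phi(x,y)\|_{\Sigma_f^{-1}}.
$$

For $\alpha>0$, define the confidence event

$$
\mathcal E:=\bigl\{\,|\widehat r-r^\star|\le\alpha\,\mathcal U_r\ \text{ and }\ |\widehat g-g^\star|\le\alpha\,\mathcal U_g\ \text{ on }\mathcal X\times\mathcal Y\,\bigr\}.
$$

The two bounds of [4] are deterministic statements on $\mathcal E$. Ours hold on $\mathcal E$ for **every** $\alpha$, including the values chosen in [4], and for any type of data. For completeness, here is one standard way to make $\mathcal E$ likely (cf. [5, Lemma 3.1]).

**Lemma 1** (Confidence event). *Let Assumption 2 hold. Suppose that the design vectors are fixed and have norm at most $M$. Suppose that each dataset has independent binary labels with means $\sigma(\langle w^\star,z\rangle)$, where $\sigma$ is the logistic function and $w^\star$ is the relevant true parameter. If $\widehat r$ and $\widehat g$ maximize the likelihood over $\|w\|\le B$, then $\mathbb P(\mathcal E)\ge1-\delta$ for*

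$$
\alpha=2\,(2+e^{MB}+e^{-MB})\sqrt{d+\log(2/\delta)}+2B\sqrt\kappa .
$$

The proof is in Appendix C. Following [4], define for $c\ge0$

$$
\Gamma_c:=\alpha\,(\mathcal U_r+c\,\mathcal U_g)+|c-\widehat\lambda|\,B,\qquad\text{and put}\qquad W:=\exp\Bigl(\frac2\beta\,\Gamma_{\lambda^\star}\Bigr).
$$

We write $\mathbb E_x$ and $\operatorname{Cov}_x$ for the mean and covariance over $y\sim\pi^\star(\cdot\mid x)$.

**Theorem 2** (Optimality). *Under Assumptions 1 and 2, on $\mathcal E$,*

$$
\begin{aligned}
R(\pi^\star)-R(\widehat\pi)
&\le-\lambda^\star b+\mathbb E_{\rho,\pi^\star}[\Gamma_0W]+\mathbb E_{\rho,\pi^\star}[\Gamma_{\lambda^\star}]\\
&\le-\lambda^\star b+\mathbb E_{\rho,\pi^\star}[\Gamma_0W]+\beta\log\mathbb E_{\rho,\pi^\star}\bigl[e^{\Gamma_{\lambda^\star}/\beta}\bigr].
\end{aligned}
$$

The second bound is exactly Theorem 2 of [4].

**Theorem 3** (Safety constraint violation, corrected). *Under Assumptions 1 and 2, on $\mathcal E$, if $\mathbb E_{\rho,\widehat\pi}[\widehat g]\ge b$, then*

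$$
[\,b-G(\widehat\pi)\,]_+\le\alpha\,\mathbb E_{\rho,\pi^\star}[\mathcal U_gW]-\frac\alpha2\,\mathbb E_\rho\bigl[\operatorname{Cov}_x(\mathcal U_g,W)\bigr].
$$

Appendix D contains both proofs. In outline, let $\gamma$ be a pointwise bound on $|\widehat h-h^\star|$ and let $F=e^{2\gamma/\beta}$. Then $\widehat\pi/\pi^\star\le\frac12(F+\mathbb E_xF)$, so transferring an error from $\widehat\pi$ to $\pi^\star$ costs half of its covariance with $F$. This gives Theorem 3. For Theorem 2, we choose $\gamma$ to be the reward error plus a function that varies by at most $2\widehat\lambda B$. The cost is then at most $\widehat\lambda B\,\mathbb E_x[F-1]$, which the summand $\widehat\lambda B$ of $\Gamma_0$ absorbs.

Theorem 3 of [4] asserts our Theorem 3 without the covariance term, namely

$$
[\,b-G(\widehat\pi)\,]_+\le\alpha\,\mathbb E_{\rho,\pi^\star}[\mathcal U_gW]. \tag{2}
$$

This is false in general.

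**Proposition 1** (Counterexample to (2)). *For every $\alpha>0$, there is an instance satisfying Assumptions 1 and 2, with $\widehat\lambda=\lambda^\star$ and $n$ Bradley–Terry comparisons in each dataset, that has the following property. With probability tending to one as $n\to\infty$, the least-norm maximum likelihood estimates satisfy $\mathbb E_{\rho,\widehat\pi}[\widehat g]\ge b$, yet (2) fails.*

The construction is in Appendix E. Since the probability of failure tends to one, the failure is not confined to the complement of $\mathcal E$.

**Remark 1** (When the original safety bound holds). Theorem 3 implies (2) whenever the averaged covariance is nonnegative. This happens, for example, when both datasets label the same comparisons. Then $\mathcal U_r=\mathcal U_g$, so $W$ is an increasing function of $\mathcal U_g$.

**Remark 2** (Role of linearity). Our proofs of Theorems 2 and 3 use Assumption 2 only through $|g^\star|\le B$ and $|\widehat g|\le B$. They apply to arbitrary error bounds $\alpha\,\mathcal U_r$ and $\alpha\,\mathcal U_g$.

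## 6 Conclusion

The optimality theorem for SACPO holds at full strength, and it follows from one elementary change-of-measure inequality. The same inequality supplies the term that is missing from the safety theorem.

**Limitations.** Like the bound of [4], Theorem 2 need not vanish with perfect estimates. If $\mathcal U_r=\mathcal U_g=0$ and $\widehat\lambda=\lambda^\star$, its right side is $\lambda^\star(B-b)$. We also do not rederive the particular values of $\alpha$ in [4, Lemma 3]. Lemma 1 matches the order given there for paired data when $M\le1$, and it depends on $d$ for unpaired data.

**Broader Impacts.** Bound (2) can understate the violation when the reward and safety datasets cover different outputs. Theorem 3 remains valid in that case.

# Appendix

## A Gibbs Policy: A Basic Identity

By definition, $f=\beta\log(\pi_f/\pi_{\rm ref})+\beta\log Z_f$. Averaging under any policy $\pi$ gives

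$$
\mathbb E_{\rho,\pi}[f]-\beta\,\mathbb D_{\rm KL}[\pi\|\pi_{\rm ref}]=\beta\,\mathbb E_\rho[\log Z_f]-\beta\,\mathbb D_{\rm KL}[\pi\|\pi_f]. \tag{3}
$$

So $\pi_f$ is the unique maximizer of the left side. Taking $\pi=\pi_f$ yields

$$
R(\pi_f)=\mathbb E_{\rho,\pi_f}[r^\star-f]+\beta\,\mathbb E_\rho[\log Z_f]. \tag{4}
$$

## B Proof of Theorem 1

*Proof.* By (3), $D(\lambda)=\beta\,\mathbb E_\rho[\log Z_{r^\star+\lambda g^\star}]-\lambda b$. Hence $D$ is smooth, with $D'(\lambda)=G(\pi_{r^\star+\lambda g^\star})-b$.

Since $D(\lambda)\ge R(\overline\pi)+\lambda\xi\to\infty$, a minimizer $\lambda^\star\ge0$ exists. It satisfies $D'(\lambda^\star)\ge0$ and $\lambda^\star D'(\lambda^\star)=0$. In other words, $\pi^\star=\pi_{h^\star}$ is feasible and $\lambda^\star G(\pi^\star)=\lambda^\star b$.

For every feasible $\pi\ne\pi^\star$, (3) gives

$$
R(\pi)\le L(\pi,\lambda^\star)<L(\pi^\star,\lambda^\star)=R(\pi^\star).
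$$

The product formula follows from $e^{h^\star/\beta}=e^{r^\star/\beta}e^{\lambda^\star g^\star/\beta}$. ∎

## C Proof of Lemma 1

*Proof.* We follow the strong convexity argument of [5]. Fix one dataset, with matrix $\Sigma$, labels $s_i$, and estimate $\widehat w$. Put

$$
\theta:=\widehat w-w^\star,\qquad \varepsilon_i:=s_i-\sigma(\langle w^\star,z_i\rangle),\qquad S:=\sum_i\varepsilon_iz_i,\qquad K:=2+e^{MB}+e^{-MB}.
$$

The negative log-likelihood has gradient $-S$ at $w^\star$. Its Hessian is at least $(\Sigma-\kappa I)/K$ on the ball $\|w\|\le B$, and its value at $\widehat w$ is at most its value at $w^\star$. Taylor's theorem therefore gives

$$
\|\theta\|_\Sigma^2\le2K\langle S,\theta\rangle+\kappa\|\theta\|^2\le2K\|S\|_{\Sigma^{-1}}\|\theta\|_\Sigma+4\kappa B^2 .
$$

It follows that $\|\theta\|_\Sigma\le2K\|S\|_{\Sigma^{-1}}+2B\sqrt\kappa$.

As in [11], introduce an independent standard Gaussian vector $\zeta\in\mathbb R^d$. Hoeffding's lemma gives $\mathbb E\,e^{t\varepsilon_i}\le e^{t^2/8}$. Together with $\sum_iz_iz_i^\top\preceq\Sigma$, this yields

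$$
\mathbb E\,e^{\|S\|^2_{\Sigma^{-1}}}=\mathbb E\,e^{\sqrt2\,\langle\zeta,\Sigma^{-1/2}S\rangle}\le\mathbb E\,e^{\|\zeta\|^2/4}=2^{d/2}.
$$

By Markov's inequality, $\|S\|^2_{\Sigma^{-1}}\le d+\log(2/\delta)$ with probability at least $1-\delta/2$. In that case $|\langle\theta,\phi\rangle|\le\|\theta\|_\Sigma\|\phi\|_{\Sigma^{-1}}\le\alpha\|\phi\|_{\Sigma^{-1}}$ at every $(x,y)$. A union bound over the two datasets finishes the proof. ∎

## D Proofs of Theorems 2 and 3

### D.1 Preliminary Lemma

**Lemma 2** (Change of measure). *Fix $x$. Let $\gamma$ be a function with $|\widehat h-h^\star|\le\gamma$, and put $F:=e^{2\gamma/\beta}$. Then, for every function $u\ge0$,*

$$
\beta\log\frac{Z_{h^\star}(x)}{Z_{\widehat h}(x)}\le\mathbb E_x[\gamma]
\qquad\text{and}\qquad
\mathbb E_{\widehat\pi(\cdot\mid x)}[u]\le\mathbb E_x[uF]-\tfrac12\operatorname{Cov}_x(u,F).
$$

*Proof.* Jensen's inequality gives $Z_{\widehat h}/Z_{h^\star}=\mathbb E_x\,e^{(\widehat h-h^\star)/\beta}\ge e^{-\mathbb E_x[\gamma]/\beta}$, which is the first claim. By $2st\le s^2+t^2$ and Jensen's inequality again,

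$$
\frac{\widehat\pi}{\pi^\star}=e^{(\widehat h-h^\star)/\beta}\,\frac{Z_{h^\star}}{Z_{\widehat h}}\le e^{\gamma/\beta}\,e^{\mathbb E_x[\gamma]/\beta}\le\frac{F+e^{2\mathbb E_x[\gamma]/\beta}}2\le\frac{F+\mathbb E_x[F]}2 .
$$

Multiply by $u$ and apply $\mathbb E_x$. ∎

### D.2 Proof of Theorem 2

*Proof.* Apply (4) to $h^\star$ and $\widehat h$, and use $\lambda^\star G(\pi^\star)=\lambda^\star b$. This gives the decomposition also used in [4]:

$$
R(\pi^\star)-R(\widehat\pi)=-\lambda^\star b+\mathbb E_{\rho,\widehat\pi}[\widehat h-r^\star]+\mathbb E_\rho\Bigl[\beta\log\frac{Z_{h^\star}}{Z_{\widehat h}}\Bigr]. \tag{5}
$$

Let $\mu:=\min\{\lambda^\star,\widehat\lambda\}$, and set

$$
u:=|\widehat r-r^\star|,\qquad v:=\mu\,|\widehat g-g^\star|,\qquad \gamma:=u+v+|\lambda^\star-\widehat\lambda|B,\qquad F:=e^{2\gamma/\beta}\ge1 .
$$

Since $\widehat\lambda\widehat g-\lambda^\star g^\star=\mu(\widehat g-g^\star)+(\widehat\lambda-\mu)\widehat g-(\lambda^\star-\mu)g^\star$, on $\mathcal E$ we have

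$$
|\widehat h-h^\star|\le\gamma\le\Gamma_{\lambda^\star},\qquad 0\le v\le2\widehat\lambda B. \tag{6}
$$

By Lemma 2, the last term of (5) is at most $\mathbb E_{\rho,\pi^\star}[\Gamma_{\lambda^\star}]$.

For the middle term, fix $x$. We have $\operatorname{Cov}_x(\gamma,F)=\mathbb E_x\bigl[(\gamma-\mathbb E_x\gamma)(F-e^{2\mathbb E_x\gamma/\beta})\bigr]\ge0$, because the two factors have the same sign. As $u+v-\gamma$ is constant,

$$
-\operatorname{Cov}_x(u,F)\le\operatorname{Cov}_x(v,F-1)\le\mathbb E_x[v(F-1)]\le2\widehat\lambda B\,\mathbb E_x[F-1].
$$

Now $\widehat h-r^\star\le u+\widehat\lambda B\le\Gamma_0$ and $F\le W$, so Lemma 2 gives

$$
\mathbb E_{\widehat\pi(\cdot\mid x)}[\widehat h-r^\star]\le\widehat\lambda B+\mathbb E_x[uF]+\widehat\lambda B\,\mathbb E_x[F-1]=\mathbb E_x[(u+\widehat\lambda B)F]\le\mathbb E_x[\Gamma_0W].
$$

Averaging over $x$ proves the first bound. The second follows by Jensen's inequality. ∎

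### D.3 Proof of Theorem 3

*Proof.* We have $b-G(\widehat\pi)\le\mathbb E_{\rho,\widehat\pi}[\widehat g-g^\star]\le\alpha\,\mathbb E_{\rho,\widehat\pi}[\mathcal U_g]$. The last quantity is nonnegative, so it also bounds the positive part. By (6), Lemma 2 applies with $\gamma=\Gamma_{\lambda^\star}$ and $u=\mathcal U_g$. Averaging its conclusion over $x$ gives the claim. ∎

## E Proof of Proposition 1

*Proof.* Take $B=\kappa=1$, one prompt, and three outputs $y_1,y_2,y_3$ with features $e_1,e_2,0\in\mathbb R^2$. Let $\pi_{\rm ref}$ be uniform, and let the true parameters be $w_r^\star=e_1$ and $w_g^\star=-e_2$. Listing values by output,

$$
r^\star=(1,0,0),\qquad g^\star=(0,-1,0).
$$

Set $b=-1/6$. Choose $\beta$ so small that $p:=1/(e^{1/\beta}+2)$ satisfies $\max\{1,\alpha\}\,p<1/6$. Then $G(\pi_{r^\star})=-p>b$. Hence Assumption 1 holds, $\lambda^\star=0$, and $\pi^\star=(1-2p,\,p,\,p)$. Take $\widehat\lambda=0$.

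Let $\mathcal D_r$ consist of $n$ comparisons of $y_2$ with $y_3$, and let $\mathcal D_g$ consist of $n$ comparisons of $y_1$ with $y_3$. With $\epsilon_n:=(n+1)^{-1/2}$,

$$
\mathcal U_r=(1,\epsilon_n,0),\qquad \mathcal U_g=(\epsilon_n,1,0),\qquad \Gamma_{\lambda^\star}=\alpha\,\mathcal U_r .
$$

Every label is a fair coin flip. In each least-norm estimate, the unobserved coordinate is zero, and the observed coordinate is the empirical log-odds clipped to $[-1,1]$. Almost surely, therefore, $\widehat r\to0$, $\widehat g\to0$, and $\widehat\pi$ tends to the uniform policy. Thus

$$
\mathbb E_{\rho,\widehat\pi}[\widehat g]\to0>b,\qquad b-G(\widehat\pi)\to-\tfrac16+\tfrac13=\tfrac16 .
$$

On the other hand, the right side of (2) equals

$$
\alpha\bigl[(1-2p)\,\epsilon_n\,e^{2\alpha/\beta}+p\,e^{2\alpha\epsilon_n/\beta}\bigr]\longrightarrow\alpha p<\tfrac16 .
$$

So, almost surely, the hypothesis holds and (2) fails for all large $n$. ∎

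**Remark 3** (The two gaps in the original proofs). The proof of (2) in [4] bounds $\widehat\pi/\pi^\star$ by $W$ pointwise. In the example above, at $y_2$, the ratio tends to $1/(3p)>2$ while $W\to1$.

The proof of the optimality theorem in [4] asserts that $\Gamma_0$ and $\Gamma_{\lambda^\star}$ rank outputs in the same order. Keep the example, but set $b=G(\pi_{r^\star+2g^\star})$, so that $\lambda^\star=2$. Then

$$
\Gamma_0(y_1)-\Gamma_0(y_2)=\alpha(1-\epsilon_n)>0,\qquad \Gamma_{\lambda^\star}(y_1)-\Gamma_{\lambda^\star}(y_2)=-\alpha(1-\epsilon_n)<0 .
$$

The assertion therefore fails, although the theorem is true by Appendix D.2.
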